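\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks = true, citecolor = blue, linkcolor = black}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\DeclareMathOperator{\var}{var}

\title{Short proofs of the cut graph criteria for the termination of extended Nielsen transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An extended word equation records a word equation together with the order in which its variable instances end. Przybocki and Barrett proved that a coherent extended word equation with $N$ variable instances and an acyclic cut graph admits at most $2^N$ successive coherent extended Nielsen transformations. They also proved that a hereditarily staggered one with a cyclic cut graph admits infinitely many. We give short, self-contained proofs of both theorems. For the first, we count the ones in a binary solution. For the second, we turn a cycle into a solution of a linear inequality that the transformations preserve.
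\end{abstract}

\tableofcontents

\section{Introduction}

Let $\mathcal{X}$ be a set of \emph{variables}, and let $\mathcal{X}^*$ be the monoid of words over $\mathcal{X}$, with empty word $\varepsilon$. In this paper, a \emph{word equation} is a pair $(U_1,U_2)$ of words in $\mathcal{X}^*$. Its \emph{solutions} over an alphabet $\Gamma$ are the homomorphisms $S : \mathcal{X}^* \to \Gamma^*$ that send $U_1$ and $U_2$ to the same word. A \emph{Nielsen transformation} guesses how the lengths of the two leading variables compare, makes the corresponding substitution, and cancels the first variable of each side.

\begin{example} \label{ex-intro}
The equation $(XX,YZ)$ has the solution $S(X)=\mathtt{101}$, $S(Y)=\mathtt{1}$, $S(Z)=\mathtt{01101}$. As $S(Y)$ is shorter than $S(X)$, we substitute $YX$ for $X$ and cancel $Y$. Continuing in this way gives
\[
(XX,YZ) \to (XYX,Z) \to (YX,Z) \to (X,Z) \to (\varepsilon,\varepsilon),
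\]
and the common value of the two sides is successively $\mathtt{101101}$, $\mathtt{01101}$, $\mathtt{101}$, $\mathtt{01}$, $\varepsilon$.
\end{example}

String solvers use these transformations together with constraints on the lengths of the variables. Recent preprints establish that satisfiability in this setting is undecidable (see \cite{gambhir,mansutti} and the references in the latter), so it is useful to know when the procedure must stop. Przybocki and Barrett~\cite{pb} studied this question by introducing extended word equations and their cut graphs. They proved that a coherent extended word equation with an acyclic cut graph terminates within $2^N$ steps, where $N=|U_1|+|U_2|$ \cite[Theorem~6.1]{pb}. They also proved that acyclicity is necessary for termination when the equation is hereditarily staggered \cite[Theorem~7.3]{pb}. A related acyclicity condition defines the earlier chain-free fragment of Abdulla et al.~\cite{chainfree}.

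We reprove the two theorems of \cite{pb}, with the same hypotheses and conclusions, as Theorems~\ref{thm-sufficient} and~\ref{thm-necessary}. The original proofs, which are the only ones we know of, use thirty-four lemmas and about twenty-five pages. Both follow the cut graph through a transformation. The first shows that acyclicity is preserved and that a recursively defined measure decreases. The second preserves a cycle by a case analysis, and uses a variant of Farkas' lemma when the resulting equation is incoherent.

Our proofs use five lemmas and look only at the cut graph of the initial equation. If it is acyclic, we construct, for any finite sequence of transformations, a binary solution with fewer than $2^N$ ones such that every step erases a one, as in Example~\ref{ex-intro}. If it is cyclic, we find nonnegative lengths for the variables whose sum is positive and at most the length of $U_1$. For a hereditarily staggered equation, these lengths tell us which transformation to apply. The two quantities then decrease by the same amount, which lets us continue forever.

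Several ingredients come from earlier work. The framework is that of \cite{pb}, as is the final estimate of $2^N$ by a count of walks. Lin and Majumdar~\cite{lin} track lengths through Nielsen transformations. For quadratic equations, Gambhir~\cite[Section~4]{gambhir} pulls lengths back along a sequence of transformations, uses suffix tags that survive cancellation, and observes that distinct leading variables stay distinct. All three ideas have counterparts below. Building a solution of prescribed lengths by identifying positions is a standard method \cite{kmp,pr}. Our inequality is a bound on an Euler characteristic, of the kind used for systems of interval isometries \cite{gaboriau,glp}. Building a graph from integer weights by freely chosen matchings is also a known device (see, e.g., \cite{kapovich}). No result from these papers is assumed in the proofs.

\section{Extended word equations}

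The next three sections recall the definitions of \cite{pb} in notation suited to our arguments. Transformations introduce no new variables, so we may take $\mathcal{X}$ to be finite. Write $[n]=\{1,\dots,n\}$. A \emph{length function} is a homomorphism $L:\mathcal{X}^*\to(\mathbb{N},+)$, where $0\in\mathbb{N}$. It is \emph{positive} if $L(V)>0$ for every variable $V$.

The \emph{boundaries} of $(U_1,U_2)$ are the elements of
\[
B=\{(i,j) \mid i\in\{1,2\},\ 1\le j\le |U_i|\}.
\]
For $a=(i,j)\in B$, let $\var(a)$ be the $j$th variable of $U_i$, and let $a^-=(i,j-1)$. We picture $a$ as the right end of that variable instance. Put $B_0=B\cup\{(1,0),(2,0)\}$. For $a=(i,j)\in B_0$, let $U_{\le a}$ be the word formed by the first $j$ variables of $U_i$, and write $L[a]=L(U_{\le a})$.

A \emph{strict weak order} is a strict partial order $<$ whose incomparability relation $\approx$ is an equivalence relation. Thus, it is a linear order with ties allowed. The notation $a\lesssim b$ means that $a<b$ or $a\approx b$.

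\begin{definition}
An \emph{extended word equation} is a triple $E=(U_1,U_2,<)$, where $<$ is a strict weak order on $B$ in which the boundaries of each side increase strictly from left to right and $(1,|U_1|)\approx(2,|U_2|)$. We extend $<$ to $B_0$ by placing $(1,0)\approx(2,0)$ below all of $B$. We call $E$ \emph{nontrivial} if both sides are nonempty.
\end{definition}

\begin{definition}
A positive length function $L$ \emph{realizes} $E$ if
\[
a<b \Longleftrightarrow L[a]<L[b]
\]
for all $a,b\in B$, and hence for all $a,b\in B_0$. We call $E$ \emph{coherent} if it has a realization.
\end{definition}

\noindent
Every positive length function with $L(U_1)=L(U_2)$ realizes exactly one extended word equation with sides $U_1$ and $U_2$.

\section{Extended Nielsen transformations}

Let $E=(U_1,U_2,<)$ be nontrivial and coherent, with leading variables $X=\var(1,1)$ and $Y=\var(2,1)$. Its \emph{substitution} is the following endomorphism $T$ of $\mathcal{X}^*$, which fixes all variables whose image is not specified.
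\begin{enumerate}[label=\Roman*.]
\item If $(1,1)\approx(2,1)$, then $T(Y)=X$.
\item If $(1,1)>(2,1)$, then $T(X)=YX$.
\item If $(1,1)<(2,1)$, then $T(Y)=XY$.
\end{enumerate}
In cases II and III, coherence forces $X\neq Y$. These two cases differ only by an exchange of sides.

The words $T(U_1)$ and $T(U_2)$ begin with the same variable $D$, so we can write $T(U_i)=DU'_i$. Let $B'$ and $B'_0$ be the sets $B$ and $B_0$ for $(U'_1,U'_2)$. Each $a\in B$ determines an element $\varphi(a)\in B'_0$ on the same side by
\[
T(U_{\le a})=D\,U'_{\le\varphi(a)}.
\]
For every length function $L'$, we therefore have
\begin{equation} \label{eq-shift}
(L'\circ T)[a]=L'(D)+L'[\varphi(a)].
\end{equation}
Here and below, brackets around an element of $B'_0$ refer to prefixes of $U'_1$ and $U'_2$.

\begin{definition}
An extended word equation $E'=(U'_1,U'_2,<')$ is an \emph{extended Nielsen transformation} of $E$ if
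\begin{equation} \label{eq-order}
a<b \Longleftrightarrow \varphi(a)<'\varphi(b) \qquad\text{for all } a,b\in B.
\end{equation}
If $E'$ is also coherent, the transformation is \emph{coherent}. In that case, we call $E'$ a \emph{successor} of $E$ and write $E\to E'$. A coherent extended word equation is \emph{terminating} if no infinite sequence of successors starts from it.
\end{definition}

This agrees with \cite[Definition~4.2]{pb}, where $\varphi(i,j)$ is $(i,j-1)$ in case I and is written $(i,\mu(i,j))$ in case II. That definition imposes \eqref{eq-order} only when $\varphi(a),\varphi(b)\in B'$. The remaining instances hold automatically, because the boundaries sent to $(1,0)$ or $(2,0)$ are exactly the minimal elements of $B$.

\begin{lemma} \label{lem-pullback}
Let $E\to E'$, and let $T$ be the substitution of $E$. If $L'$ realizes $E'$, then $L'\circ T$ realizes $E$.
\end{lemma}
\begin{proof}
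The function $L'\circ T$ is positive, since $T$ sends no variable to $\varepsilon$. It induces the order $<$ by \eqref{eq-shift} and \eqref{eq-order}.
\end{proof}

\section{The cut graph}

\begin{definition}
Let $a$ and $b$ be boundaries of an extended word equation $E$.
\begin{itemize}
\item We say that $a$ \emph{cuts} $b$ if $a\neq b$, $a^-<b$, and $b^-<a$.
\item We say that $a$ \emph{mirrors} $b$ if $\var(a)=\var(b)$ and at least one of $a\approx b$ and $a^-\approx b^-$ fails.
\end{itemize}
The \emph{cut graph} $G_E$ is the directed graph on $B$ with an edge from $a$ to $c$ whenever $a$ cuts a boundary that mirrors $c$.
\end{definition}

\noindent
A single vertex counts as a walk in $G_E$, and a loop counts as a cycle.

These relations have a concrete meaning when $E$ is nontrivial and realized by $L$. Call the elements of $[L(U_1)]$ \emph{positions}, and give each $a\in B$ the interval
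\[
I(a)=\{p\in\mathbb{N} \mid L[a^-]<p\le L[a]\},
\]
which has $L(\var(a))$ elements. Every position lies in the intervals of exactly two boundaries, one on each side. Moreover,
\begin{align*}
a \text{ cuts } b &\Longleftrightarrow a\neq b \text{ and } I(a)\cap I(b)\neq\emptyset,\\
a \text{ mirrors } b &\Longleftrightarrow \var(a)=\var(b) \text{ and } I(a)\neq I(b).
\end{align*}

\begin{example} \label{ex-cycle}
Give $X,Y,Z,W$ the lengths $3,1,2,3$ in the equation $(XXY,ZWZ)$, which is the running example of \cite{pb}. Then $(1,1)$ cuts $(2,1)$, which mirrors $(2,3)$. In turn, $(2,3)$ cuts $(1,2)$, which mirrors $(1,1)$. Hence, the cut graph has a cycle through $(1,1)$ and $(2,3)$.
\end{example}

\section{A sufficient condition for termination}

We first treat the acyclic case.

\begin{theorem}[{\cite[Theorem~6.1]{pb}}] \label{thm-sufficient}
Let $E=(U_1,U_2,<)$ be coherent, and put $N=|U_1|+|U_2|$. If $G_E$ is acyclic, then every sequence of coherent extended Nielsen transformations starting from $E$ has at most $2^N$ steps. In particular, $E$ is terminating.
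\end{theorem}

\begin{definition}
A \emph{marked solution} of $E$ is a solution $S$ of $(U_1,U_2)$ over $\{\mathtt{0},\mathtt{1}\}$ such that $S(V)$ ends in $\mathtt{1}$ for every variable $V$. It \emph{has lengths $L$} if $|S(V)|=L(V)$ for every $V$. Its \emph{weight} is the number of ones in $S(U_1)$.
\end{definition}

Lemma~\ref{lem-erase} shows that a transformation lowers the weight, and Lemma~\ref{lem-count} provides a marked solution of small weight to start from.

\begin{lemma} \label{lem-erase}
Let $E\to E'$, let $T$ be the substitution of $E$, and let $L'$ realize $E'$. If $S$ is a marked solution of $E$ with lengths $L'\circ T$, then $E'$ has a marked solution with lengths $L'$ whose weight is less than that of $S$.
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be the leading variables of $E$. Both $S(X)$ and $S(Y)$ are prefixes of $S(U_1)$. We define $S'$ by changing $S$ on at most one variable.

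In case I, the two prefixes have equal length, so $S(X)=S(Y)$. If $X=Y$, we change nothing. Otherwise, $T$ eliminates $Y$, and we set $S'(Y)=\mathtt{1}^{L'(Y)}$. In case II, we have $S(X)=S(Y)w$ with $|w|=L'(X)>0$. Thus, $w$ ends in $\mathtt{1}$, and we set $S'(X)=w$. Case III is symmetric.

In each case, $S=S'\circ T$, and every $S'(V)$ has length $L'(V)$ and ends in $\mathtt{1}$. Hence, $S(U_i)=S'(D)S'(U'_i)$ for $i=1,2$. It follows that $S'$ is a marked solution of $E'$. Its weight is smaller because $S'(D)$ contains a one.
\end{proof}

\begin{lemma} \label{lem-count}
If $E$ is nontrivial and realized by $L$, then $E$ has a marked solution with lengths $L$ whose weight is at most the number of walks in $G_E$.
\end{lemma}
\begin{proof}
Whenever $\var(a)=\var(b)$, let $\tau_{a,b}$ be the translation from $I(a)$ onto $I(b)$. Let $P$ be the smallest set of positions that contains $L[a]$ for every $a\in B$ and is closed under these translations. Let $w$ be the binary word of length $L(U_1)$ whose ones are at the positions in $P$. The factor of $w$ on $I(a)$ ends in $\mathtt{1}$ and depends only on $\var(a)$, so we can define $S(\var(a))$ to be this factor. For a variable $V$ absent from $E$, put $S(V)=\mathtt{1}^{L(V)}$. Then $S(U_1)=w=S(U_2)$, so $S$ is a marked solution with lengths $L$ and weight $|P|$.

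For each $p\in P$, choose a shortest sequence $p_0,\dots,p_k=p$ of the form
\[
p_0=L[a_0], \qquad p_{s+1}=\tau_{b_s,a_{s+1}}(p_s) \quad (0\le s<k).
\]
We claim that $(a_0,\dots,a_k)$ is a walk in $G_E$. Fix $s<k$. By minimality, $p_{s+1}\neq p_s$, so $b_s$ mirrors $a_{s+1}$. If we had $a_s=b_s$, we could omit $p_s$, because then
\[
p_1=L[a_1] \quad\text{if } s=0, \qquad\text{and}\qquad p_{s+1}=\tau_{b_{s-1},a_{s+1}}(p_{s-1}) \quad\text{if } s>0.
\]
Thus, $a_s\neq b_s$. Since $p_s\in I(a_s)\cap I(b_s)$, we conclude that $a_s$ cuts $b_s$, proving the claim.

This walk determines $p$. Indeed, $p_0=L[a_0]$. Once $p_s$ is known, $b_s$ is the only boundary other than $a_s$ whose interval contains $p_s$, and so $p_{s+1}$ is known. Therefore, distinct elements of $P$ give distinct walks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sufficient}]
Suppose $E=E_0\to E_1\to\dots\to E_t$ with $t\ge1$, and let $T_s$ be the substitution of $E_s$ for $s<t$. Choose a realization $L_t$ of $E_t$, and work backward by setting $L_s=L_{s+1}\circ T_s$. By Lemma~\ref{lem-pullback}, each $L_s$ realizes $E_s$.

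A walk in an acyclic graph is determined by its set of vertices, so $G_E$ has fewer than $2^N$ walks. By Lemma~\ref{lem-count}, $E_0$ has a marked solution with lengths $L_0$ and weight less than $2^N$. Lemma~\ref{lem-erase} now applies $t$ times, lowering the weight each time. Hence, $t<2^N$.
\end{proof}

\section{A necessary condition for termination}

The partial converse in \cite{pb} concerns equations in which ties between boundaries can always be avoided.

\begin{definition}
An extended word equation is \emph{staggered} if no two distinct elements of $B$ are tied, except for the last boundaries of the two sides. The \emph{hereditarily staggered} equations form the largest class $\mathcal{H}$ of staggered coherent extended word equations with these two properties:
\begin{itemize}
\item every nontrivial member of $\mathcal{H}$ has a staggered successor;
\item every staggered successor of a member of $\mathcal{H}$ belongs to $\mathcal{H}$.
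\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Theorem~7.3]{pb}}] \label{thm-necessary}
Every terminating, hereditarily staggered extended word equation has an acyclic cut graph.
\end{theorem}

For a length function $M$, write $\|M\|=\sum_{V\in\mathcal{X}}M(V)$. The following notion takes the place of a cycle in the induction.

\begin{definition}
A \emph{witness} for $E=(U_1,U_2,<)$ is a length function $M$, not necessarily positive, such that
\begin{enumerate}[label=(W\arabic*), leftmargin=*]
\item $M[a]\le M[b]$ for all $a,b\in B$ with $a\lesssim b$, and \label{w-order}
\item $0<\|M\|\le M(U_1)$. \label{w-size}
\end{enumerate}
\end{definition}

\begin{example}
The equation in Example~\ref{ex-cycle} has the witness given by $M(X)=M(Z)=1$ and $M(Y)=M(W)=0$.
\end{example}

Lemma~\ref{lem-witness} obtains a witness from a cycle, with $\|M\|$ and $M(U_1)$ counting the vertices and edges of a connected multigraph that is not a tree. Lemma~\ref{lem-step} passes a witness on to a successor.

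\begin{lemma} \label{lem-witness}
If $E$ is coherent and $G_E$ has a cycle, then $E$ has a witness.
\end{lemma}
\begin{proof}
The cycle gives $k\ge1$ and boundaries $a_s,b_s$, indexed by $s\in\mathbb{Z}/k\mathbb{Z}$, such that $a_s$ cuts $b_s$ and $b_s$ mirrors $a_{s+1}$. Let $L$ be $k$ times a realization of $E$. Then $L$ realizes $E$, and each $I(a_s)\cap I(b_s)$ has at least $k$ elements, so we can choose distinct positions $p_s\in I(a_s)\cap I(b_s)$. Take disjoint sets $Q_V$ with $|Q_V|=L(V)\ge k$, one for each variable $V$, and choose distinct elements $q_s\in Q_{\var(a_s)}$.

Next, choose a bijection $f_c:I(c)\to Q_{\var(c)}$ for each $c\in B$ in such a way that
\begin{equation} \label{eq-prescribe}
f_{a_s}(p_s)=q_s \quad\text{and}\quad f_{b_s}(p_s)=q_{s+1} \qquad\text{for all } s.
\end{equation}
To see that this is possible, note that $p_s$ appears only in one condition on $f_{a_s}$ and one on $f_{b_s}$, where $a_s\neq b_s$. Likewise, $q_s$ appears only in one condition on $f_{a_s}$ and one on $f_{b_{s-1}}$, where $a_s\neq b_{s-1}$. For each $c$, the conditions thus prescribe a partial injection between two finite sets of equal size, and this extends to a bijection.

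Form an undirected multigraph on $\bigcup_V Q_V$ whose edges are the positions: $p$ joins $f_a(p)$ to $f_b(p)$, where $a$ and $b$ are the two boundaries whose intervals contain $p$. By \eqref{eq-prescribe}, the edges $p_s$ form a cycle, possibly a loop or a pair of parallel edges. Let $C$ and $P$ be the vertex set and edge set of the connected component containing this cycle. The component is not a tree, so $0<|C|\le|P|$.

Define $M(V)=|C\cap Q_V|$. A position $p\in I(c)$ belongs to $P$ if and only if its endpoint $f_c(p)$ belongs to $C$. Hence, $M(\var(c))=|P\cap I(c)|$ for all $c\in B$. Summing along a prefix gives
\[
M[a]=|\{p\in P \mid p\le L[a]\}| \qquad\text{for all } a\in B.
\]
This implies \ref{w-order}. It also gives $M(U_1)=|P|$, and since $\|M\|=|C|$, we get \ref{w-size}.
\end{proof}

To choose the successor, we order the new boundaries according to the witness and break ties using any staggered successor. This is the usual lexicographic perturbation from linear programming.

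\begin{lemma} \label{lem-step}
Suppose that $E$ is nontrivial and hereditarily staggered, has distinct leading variables, and has a witness. Then some successor of $E$ has all of these properties.
\end{lemma}
\begin{proof}
Let $X\neq Y$ be the leading variables, and let $M$ be a witness. If $(1,1)\approx(2,1)$, then $(U_1,U_2)=(X,Y)$, since $E$ is staggered. In that case, \ref{w-order} gives $M(X)=M(Y)$, so $\|M\|\ge 2M(U_1)$, contrary to \ref{w-size}. By symmetry, we may therefore assume that we are in case II, where $T(X)=YX$ and $D=Y$.

By \ref{w-order}, $M(X)\ge M(Y)$. Let $M'$ be the length function that agrees with $M$ on all variables except that $M'(X)=M(X)-M(Y)$. Then $M=M'\circ T$, so $M'$ is nonzero, and
\begin{equation} \label{eq-invariant}
\|M'\|=\|M\|-M(Y), \qquad M'(U'_i)=M(U_i)-M(Y) \quad (i=1,2).
\end{equation}
Since $E$ is hereditarily staggered, it has a staggered successor $E^*$. Let $L^*$ realize $E^*$, fix an integer $K>L^*(U'_1)$, and put
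\[
L'=KM'+L^*.
\]
We have $M'(U'_1)=M'(U'_2)$ by \ref{w-order} and \eqref{eq-invariant}, so $L'(U'_1)=L'(U'_2)$. As $L'$ is positive, it realizes an extended word equation $E'=(U'_1,U'_2,<')$.

For $a,b\in B$, equation \eqref{eq-shift} gives
\[
L'[\varphi(b)]-L'[\varphi(a)]=K\bigl(M[b]-M[a]\bigr)+\bigl(L^*[\varphi(b)]-L^*[\varphi(a)]\bigr).
\]
If $a<b$, the first term on the right is nonnegative by \ref{w-order}, and the second is positive because $E\to E^*$. If $a\approx b$, both terms vanish. Thus, \eqref{eq-order} holds, and $E\to E'$.

By the choice of $K$, for all $c,d\in B'$ we have
\[
M'[c]<M'[d] \Longrightarrow L'[c]<L'[d].
\]
Hence, $M'$ satisfies \ref{w-order} for $E'$. It satisfies \ref{w-size} by \eqref{eq-invariant}, so it is a witness. The same implication shows that boundaries tied under $L'$ are tied under $M'$, and therefore under $L^*$. So $E'$ is staggered, and as a successor of $E$, it is hereditarily staggered.

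Finally, $U'_1$ begins with $X$. The word $U'_2$ is nonempty because $L'(U'_2)=L'(U'_1)$, and it is the image under $T$ of a suffix of $U_2$. No word in the image of $T$ begins with $X$. Thus, $E'$ is nontrivial and has distinct leading variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-necessary}]
Suppose that $E$ is hereditarily staggered and $G_E$ has a cycle. Boundaries that cut each other lie on opposite sides, so $E$ is nontrivial. If both sides began with the same variable $X$, coherence would give $(1,1)\approx(2,1)$. Since $E$ is staggered, the equation would be $(X,X)$, whose cut graph has no edges. So the leading variables are distinct. By Lemma~\ref{lem-witness}, $E$ has a witness. Repeated use of Lemma~\ref{lem-step} gives an infinite sequence of successors, so $E$ is not terminating.
\end{proof}

\section{Future directions}

For a nontrivial, hereditarily staggered equation with distinct leading variables, the proofs above show that having a witness is equivalent to being non-terminating. This fails for general coherent equations. For instance, the equation $(XX,YY)$ considered in \cite{pb} terminates, although $M(X)=M(Y)=1$ is a witness. Przybocki and Barrett conjecture that termination is decidable for all coherent extended word equations. We do not settle that conjecture, and it would be useful to have a version of witnesses that accounts for forced ties.

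\end{document}
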